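\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb}

\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{A short proof for an alternating service problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A server attends two service points in turn, and every customer must be prepared before service. For Erlang preparation times and generally distributed service times, Vlasiou and Adan expressed the steady-state waiting time distribution of the server through the unique solution of a finite linear system. We give a short proof of their theorem. Expanding the Erlang density at a sum of three terms gives the distribution, an elementary integral gives the system, and a strict triangle inequality gives uniqueness. The proof carries over to finite mixtures of Erlang distributions with a common scale parameter. We also give a counting proof of their result that, for arbitrary preparation and service times, the total waiting time does not increase when the server takes whichever customer is ready first.
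\end{abstract}

\maketitle

\section{Introduction}
This paper is about a server who works at two service points in strict rotation. Think of a radiographer with two examination rooms. While she takes images in one room, the next patient gets ready in the other, and she loses time whenever she arrives before that patient is ready. A long wait in one room gives the patient in the other room more time, so it shortens the following wait. Her waiting times therefore obey Lindley's recursion with the sign of the previous waiting time reversed. The same recursion describes a picker who operates two carousels; see Park \textsl{et al}.~\cite{PPF}.

Vlasiou and Adan \cite[Theorem 1]{VA} determined the steady-state waiting time distribution for Erlang-$n$ preparation times and general service times. It is a mixture of Erlang distributions and an atom at zero, and it is specified by the unique solution of $n$ linear equations. Their proof splits the Laplace transform according to the phase in which the server finds the preparation, evaluates the pieces by the memoryless property, inverts the result, and differentiates it $n-1$ times to obtain the equations. At the end of \cite[Section 4]{VA} they indicate a second route, through the Markov chain of remaining phases. On that route one has to set up the chain and then translate its balance equations into the equations of the theorem.

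In \cite{VA}, the uniqueness of the solution is inferred from the uniqueness of the equilibrium distribution. This step needs a further argument, because a solution of the equations is not known beforehand to come from a probability distribution. The issue reappears in Boxma \textsl{et al}.~\cite{BLMP}, who treat a more general recursion by the Wiener--Hopf method and leave the unique solvability of their linear system unverified.

The proof given here uses no phases, no auxiliary chain and no transform inversion. Its one identity is the expansion of $(x+w+a)^{n-1}$. This identity can be integrated against a signed measure as easily as against a probability distribution. Hence the calculation that produces the equations also turns every solution of them into a signed equilibrium, and the triangle inequality shows that there is only one of those.

Both ingredients have precedents. The closest work is that of Vlasiou \cite{V}, who studies the integral equation for the waiting time distribution by a contraction argument, assuming that a service time exceeds a preparation time with positive probability, and solves it when the tail of the preparation time at $x+y$ is a finite sum of products $g_i(x)h_i(y)$. Our expansion is an instance of this separation of variables, applied to the density. The inequality is the classical cancellation argument for positive transition kernels, in the tradition of Markov and Doeblin; see Seneta \cite{S} for the matrix case. What we add is the observation that the two together give the whole theorem, including its particular linear system, with no condition on the service times beyond those of \cite{VA}.

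Section \ref{s:model} fixes the notation. Section \ref{s:distribution} contains the proof and its extension to mixed Erlang preparation times, which is \cite[Theorem 2]{VA}. Section \ref{s:comparison}, which is independent of that proof, shortens the comparison of mean waiting times in \cite[Theorem 5]{VA}. We do not revisit the other results of \cite{VA} on the machine repair problem.

\section{The model}\label{s:model}
Customer $j$ has preparation time $B_j$ and service time $A_j$. The sequences $\{A_j\}$ and $\{B_j\}$ are independent of each other, and each is i.i.d.\ and nonnegative with finite mean. A new preparation begins at a service point as soon as a service ends there. With $x^+=\max\{0,x\}$, the time that the server waits for customer $j+1$ is
\[
W_{j+1}=(B_{j+1}-A_j-W_j)^+ .
\]
As in \cite{VA}, the object of study is the steady-state waiting time $W$, which satisfies
\begin{equation}\label{recursion}
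W\stackrel{\mathcal D}{=}(B-A-W)^+
\end{equation}
with $A$, $B$ and $W$ independent on the right.\footnote{The existence of $W$ is part of the setting of \cite{VA}. For completeness, here is the reason when $B$ is unbounded, as it is in Section \ref{s:distribution}. Put $X_j=B_{j+1}-A_j$ and take $c>0$ with $\p[X_j\leqslant c]>0$. The event $\{X_j\leqslant c,\ X_{j+1}\geqslant 2c,\ X_{j+2}\leqslant c\}$ has positive probability and forces $W_{j+3}=0$ whatever $W_j$ is. This is Doeblin's condition, under which a Markov chain converges to a stationary distribution.}
We write $\omega(s)=\e[e^{-sW}]$, $\alpha(s)=\e[e^{-sA}]$ and $\phi=\omega\alpha$, and we denote the law of $W$ by $\pi$.

For a finite signed measure $\nu$ on $[0,\infty)$, one step of the recursion is described by
\[
(T\nu)(C)=\int \p[(B-A-w)^+\in C]\,\nu(dw).
\]
The map $T$ is linear and preserves positivity and total mass, and \eqref{recursion} says that $T\pi=\pi$. If $B$ has a density $f_B$, then on $(0,\infty)$ the measure $T\nu$ has the density
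\begin{equation}\label{step}
x\longmapsto\int \e[f_B(x+w+A)]\,\nu(dw).
\end{equation}

\section{The waiting time distribution}\label{s:distribution}

\subsection{Erlang preparation times}
Let $f_B(x)=\mu^ne^{-\mu x}x^{n-1}/(n-1)!$, where $\mu>0$ and $n\geqslant1$.

\begin{theorem}[Vlasiou and Adan]\label{th:erlang}
The waiting time $W$ has an atom at zero of size
\begin{equation}\label{atom}
p_0=\p[B<W+A]=1-\sum_{i=0}^{n-1}\frac{(-\mu)^i}{i!}\,\phi^{(i)}(\mu),
\end{equation}
and on $(0,\infty)$ it has the density
\begin{equation}\label{density}
f_W(x)=\mu^ne^{-\mu x}\sum_{i=0}^{n-1}\frac{(-1)^i}{i!}\,\phi^{(i)}(\mu)\,\frac{x^{n-1-i}}{(n-1-i)!}.
\end{equation}
For $v=(v_0,\ldots,v_{n-1})\in\R^n$ put
\[
c_i(v)=\sum_{k=0}^i\frac{v_k\,\alpha^{(i-k)}(\mu)}{k!\,(i-k)!}.
\]
Then $\phi^{(i)}(\mu)=i!\,c_i(v^*)$, where $v^*=(\omega(\mu),\ldots,\omega^{(n-1)}(\mu))$, and $v^*$ is the only solution of
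\begin{equation}\label{system}
\begin{aligned}
v_0&=1-\sum_{i=0}^{n-1}(-\mu)^i\Bigl(1-\frac1{2^{n-i}}\Bigr)c_i(v),\\
v_\ell&=\sum_{i=0}^{n-1}\frac{(-\mu)^{i-\ell}}{2^{n-i+\ell}}\,\frac{(n-i+\ell-1)!}{(n-i-1)!}\,c_i(v),\qquad \ell=1,\ldots,n-1.
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
For a finite signed measure $\nu$ on $[0,\infty)$, let $m(\nu)\in\R^n$ have the coordinates
\[
m_k(\nu)=\int(-w)^ke^{-\mu w}\,\nu(dw).
\]
The integrands are bounded, and $m(\pi)=v^*$. For $v\in\R^n$, let $\nu_v$ be the signed measure defined by the right-hand sides of \eqref{atom} and \eqref{density}, with $c_i(v)$ in place of $\phi^{(i)}(\mu)/i!$. The integral $\int_0^\infty x^je^{-\lambda x}\,dx=j!/\lambda^{j+1}$ shows, for $\lambda=\mu$, that $\nu_v$ has total mass one and, for $\lambda=2\mu$, that
\begin{equation}\label{moments}
m_\ell(\nu_v)=\mathbf 1_{[\ell=0]}\,\nu_v(\{0\})+\sum_{i=0}^{n-1}\frac{(-\mu)^{i-\ell}}{2^{n-i+\ell}}\,\frac{(n-i+\ell-1)!}{(n-i-1)!}\,c_i(v).
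\end{equation}
Thus \eqref{system} is the equation $v=m(\nu_v)$.

\smallskip
\emph{The distribution.} Expanding $(x+w+a)^{n-1}$ gives
\[
f_B(x+w+a)=\mu^ne^{-\mu x}\sum_{i=0}^{n-1}\frac{x^{n-1-i}}{(n-1-i)!}\sum_{k=0}^i\frac{w^ke^{-\mu w}}{k!}\,\frac{a^{i-k}e^{-\mu a}}{(i-k)!}.
\]
When $w$ is integrated against $\nu$ and $a$ against the law of $A$, the inner sum becomes $(-1)^ic_i(m(\nu))$. By \eqref{step}, the measures $T\nu$ and $\nu_{m(\nu)}$ therefore agree on $(0,\infty)$. If $\nu$ has total mass one, so do they, and hence
\begin{equation}\label{key}
T\nu=\nu_{m(\nu)}.
\end{equation}
In particular $\pi=T\pi=\nu_{v^*}$. This is \eqref{atom} and \eqref{density}, since $\phi^{(i)}(\mu)=i!\,c_i(v^*)$ by Leibniz's rule and $\p[B=W+A]=0$. Applying $m$ gives $v^*=m(\nu_{v^*})$, which is \eqref{system}.

\smallskip
\emph{Uniqueness.} Let $v=m(\nu_v)$. Then $T\nu_v=\nu_v$ by \eqref{key}, so $\delta=\nu_v-\pi$ satisfies $T\delta=\delta$ and has total mass zero. If $\delta\neq0$, its positive and negative parts $\delta^+$ and $\delta^-$ are both nonzero. By \eqref{step}, both $T\delta^+$ and $T\delta^-$ then have strictly positive densities on $(0,\infty)$, so some mass cancels in their difference. In the total variation norm,
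\begin{equation}\label{strict}
\|\delta\|=\|T\delta^+-T\delta^-\|<\|T\delta^+\|+\|T\delta^-\|=\|\delta^+\|+\|\delta^-\|=\|\delta\|,
\end{equation}
which is absurd. Hence $\nu_v=\pi$ and $v=m(\pi)=v^*$.
\end{proof}

\subsection{Phase-type preparation times}
Now let $B$ be Erlang-$n$ with parameter $\mu$ with probability $\kappa_n$, for $n=1,\ldots,N$. This is the class of phase-type distributions treated in \cite{VA}. We state the result together with its linear system, which is not written out there.

\begin{theorem}\label{th:mixed}
For these preparation times, the atom of $W$ at zero and its density on $(0,\infty)$ are
\begin{align*}
p_0&=\p[B<W+A]=1-\sum_{n=1}^N\kappa_n\sum_{i=0}^{n-1}\frac{(-\mu)^i}{i!}\,\phi^{(i)}(\mu),\\
f_W(x)&=\sum_{n=1}^N\kappa_n\,\mu^ne^{-\mu x}\sum_{i=0}^{n-1}\frac{(-1)^i}{i!}\,\phi^{(i)}(\mu)\,\frac{x^{n-1-i}}{(n-1-i)!}.
\end{align*}
The vector $(\omega(\mu),\ldots,\omega^{(N-1)}(\mu))$ is the only solution of
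\begin{align*}
v_0&=1-\sum_{n=1}^N\kappa_n\sum_{i=0}^{n-1}(-\mu)^i\Bigl(1-\frac1{2^{n-i}}\Bigr)c_i(v),\\
v_\ell&=\sum_{n=1}^N\kappa_n\sum_{i=0}^{n-1}\frac{(-\mu)^{i-\ell}}{2^{n-i+\ell}}\,\frac{(n-i+\ell-1)!}{(n-i-1)!}\,c_i(v),\qquad \ell=1,\ldots,N-1.
\end{align*}
\end{theorem}

\begin{proof}
Give $m(\nu)$ and $v$ the $N$ coordinates $0,\ldots,N-1$, and replace $\nu_v$ by its average over $n$ with weights $\kappa_n$. The map $T$ is the corresponding average of the Erlang maps, so \eqref{key} still holds. Formula \eqref{moments} is valid for every $\ell\geqslant0$, so the system above is again $v=m(\nu_v)$. Since $f_B>0$ on $(0,\infty)$, the argument following \eqref{key} applies unchanged.
\end{proof}

\begin{remark}
Inequality \eqref{strict} also proves the unique solvability of the steady-state system in \cite[Theorem 6 and Remark 2]{BLMP} when the poles are distinct. In that paper $-W$ in \eqref{recursion} is replaced by $VW$, where $V<0$ is independent of the other variables. The transform of $B$ is $P/Q$, with $Q(s)=\prod_{j=1}^r(s-s_j)$, $\operatorname{Re}s_j<0$ and $\deg P<r$. The unknown is a polynomial $u$ of degree at most $r$ such that
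\[
u(0)=Q(0),\qquad u(s_j)=P(s_j)\,\alpha(-s_j)\,\e\Bigl[\frac{u(s_jV)}{Q(s_jV)}\Bigr],\quad j=1,\ldots,r.
\]
For distinct $s_j$ we have $f_B(x)=\sum_jP(s_j)e^{s_jx}/Q'(s_j)$. Likewise, $u/Q$ is the transform of a complex measure $\nu$ of mass one with density $\sum_ju(s_j)e^{s_jx}/Q'(s_j)$ on $(0,\infty)$. By \eqref{step}, with $-Vw$ in place of $w$ in the argument of $f_B$, the equations say that $T\nu=\nu$. As $f_B$ is analytic, it is positive almost everywhere on $(0,\infty)$, which is enough for \eqref{strict}. Applied to the real and imaginary parts of the difference of two such measures, \eqref{strict} shows that the system has at most one solution. Being square and linear, it has exactly one.
\end{remark}

\section{Performance comparison}\label{s:comparison}
In this section $A$ and $B$ have arbitrary distributions with finite means. We compare the alternating system (A) with the non-alternating system (NA), in which the server takes whichever customer is ready first. The latter is the machine repair problem with two machines. The next result is proved in \cite[Section 5.2]{VA} by a simultaneous induction on departure times and availability times, and Dorsman \textsl{et al}.~\cite{DPV} extend the inequality for the means to more service points. We keep the coupling of \cite{VA}, but count the prepared customers. This removes the second sequence and the case distinctions.

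In both systems the first service starts at time $D_0=0$. The $k$-th service lasts $A_k$ and ends at time $D_k$. For each $j\geqslant0$, a preparation of length $B_{j+2}$ starts at time $D_j$ at the vacant service point.

\begin{theorem}[Vlasiou and Adan]
Under this coupling, $\sum_{j\leqslant k}W_j^{\mathrm{NA}}\leqslant\sum_{j\leqslant k}W_j^{\mathrm A}$ for every $k$. If the waiting times of both systems have limiting distributions, then $\e[W^{\mathrm{NA}}]\leqslant\e[W^{\mathrm A}]$.
\end{theorem}

\begin{proof}
In either system put
\[
M_k=\max\{D_k,\ D_0+B_2,\ \ldots,\ D_{k-1}+B_{k+1}\}.
\]
By time $M_k$ the first $k$ services are over and at least $k+1$ customers, including the initial one, have been prepared. So the non-alternating server starts service $k+1$ no later than $M_k^{\mathrm{NA}}$. The alternating server takes these customers in the listed order and starts service $k+1$ exactly at $M_k^{\mathrm A}$. Now $D_1=A_1$ in both systems, and if $D_j^{\mathrm{NA}}\leqslant D_j^{\mathrm A}$ for all $j\leqslant k$, then
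\[
D_{k+1}^{\mathrm{NA}}\leqslant M_k^{\mathrm{NA}}+A_{k+1}\leqslant M_k^{\mathrm A}+A_{k+1}=D_{k+1}^{\mathrm A}.
\]
Since $D_k=\sum_{j\leqslant k}(W_j+A_j)$, the first claim follows by induction. The bounds $W_j^{\mathrm A}\leqslant B_j$ and $W_j^{\mathrm{NA}}\leqslant B_{j+1}$ give uniform integrability, so $\e[W_j]\to\e[W]$ in both systems. Taking expectations in the first claim, dividing by $k$ and letting $k\to\infty$ gives the second.
\end{proof}

\end{document}
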